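\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\title{Learning Drifting Discrete Distributions\\ with Symbol-Dependent Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the current value of a drifting discrete distribution from one independent sample per time step, when the drift and the support are unknown. The algorithm of \citet{M24} competes with the best window of recent samples, but all symbols must share that window. As a result, a change in two symbols can force constant error. We give a polynomial-time algorithm that competes, up to an absolute constant, with the best assignment of $m$ different windows to the symbols. For $m=1$ this is the earlier guarantee. For $m=2$ it is never worse by more than a constant factor, and it can reduce the error with $T$ samples from $\Omega(1)$ to $\tilde O(T^{-1/4})$. We prove matching lower bounds for the cost of locating the drifting symbols and for the dependence on $m$. We also show that the optimal competitive ratio against arbitrary assignments of windows, with drift measured at one past time, is $\Theta(\log T/\log\log T)$.
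\end{abstract}

\section{INTRODUCTION}

The problem of learning a discrete distribution $\mu$ in total variation is well understood for i.i.d.\ data. The expected error of the empirical distribution of $r$ samples is at most
\[
\Lambda_r(\mu)\doteq\sum_{i\in\N}\min\Big\{\mu(i),\sqrt{\mu(i)/r}\Big\},
\]
and this is tight up to a constant factor and an additive $O(1/\sqrt r)$ \citep{BK13}. If the support has size $k$, then $\Lambda_r(\mu)\le\sqrt{k/r}$.

Data collected over time often come from a changing source. We observe independent samples $X_1,\dots,X_T$ with $X_t\sim\mu_t$, where $\mu_1,\dots,\mu_T$ are arbitrary distributions on $\N$. We call the elements of $\N$ \emph{symbols}. The task is to output $\hat\mu$ with small error $\TV{\mu_T-\hat\mu}=\frac12\sum_i|\mu_T(i)-\hat\mu(i)|$. A longer window of recent samples reduces the \emph{statistical error}, but it increases the \emph{drift error}
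\[
\Delta_r\doteq\max_{0\le t<r}\TV{\mu_T-\mu_{T-t}}.
\]
\citet{MU23a} determined the minimax rate on a finite support, and \citet{MU23b} showed how to choose the window without knowing the drift. \citet{M24} removed all assumptions on the support. Let $\ell_r\doteq\log\big(8(1+\log_2r)^2/\delta\big)$. Up to constants, the main theorem of that paper states that an adaptive algorithm achieves, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\TV{\mu_T-\hat\mu}=O\Big(\min_{1\le r\le T}\Big[\Lambda_r(\mu_T)+\sqrt{\ell_r/r}+\Delta_r\Big]\Big).
\end{equation}

\subsection{Limitations of Existing Work}\label{sec:lim}

The bound \eqref{eq:old} uses one window for the whole alphabet. When a few symbols change, the history of all the others is discarded. For example, let $k=\lfloor\sqrt T\rfloor$, and let $8k$ symbols have mass $1/(16k)$ each at all times. The remaining mass $1/2$ sits on one symbol up to time $T-k$ and on a new symbol afterwards. A window of length at most $4k$ misses at least half of the light symbols. A longer window gives the new symbol frequency at most $1/4$. So \emph{every} window has error at least $1/4$, although only two symbols ever change.

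The natural remedy is to run a scalar adaptive estimator, such as that of \citet{HHW24}, on each symbol. On a known finite alphabet $F$, this gives, up to logarithmic factors,
\begin{equation}\label{eq:scalar}
\sum_{i\in F}\min_{1\le r\le T}\Big[\sqrt{\mu_T(i)L/r}+L/r+\max_{0\le t<r}|\mu_T(i)-\mu_{T-t}(i)|\Big],\qquad L=\log(2T/\delta).
\end{equation}
This does not improve on \eqref{eq:old}. It is vacuous on large alphabets, it multiplies the statistical error by a logarithm, and it charges each symbol for its own worst past time. The last defect cannot be repaired by a better analysis. We will see that \emph{any} method within a polylogarithmic factor of \eqref{eq:scalar} exceeds \eqref{eq:old} by a factor $\Omega(\log T/\log\log T)$ on some sequence.

\section{MAIN RESULT}

Logarithms are natural unless a base is given, $O(\cdot)$ hides absolute constants, and an empty maximum is $0$. For a function $f$ on symbols, we write $f(S)=\sum_{i\in S}f(i)$.

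A \emph{window assignment} is a map $\rho:\N\to\{1,\dots,T\}$ that equals its maximum $R$ on all but finitely many symbols. Let $S_r=\{i:\rho(i)=r\}$, and let $\cW_m$ be the set of assignments with at most $m$ distinct values. Thus $\cW_T$ contains all assignments.

The drift error of $\rho$ counts a symbol only inside its own window:
\[
\Delta^{(m)}(\rho)\doteq\max_{\substack{H\subseteq\{0,\dots,T-1\}\\|H|\le m}}\ \frac12\sum_{i\in\N}\ \max_{t\in H,\ t<\rho(i)}|\mu_T(i)-\mu_{T-t}(i)|.
\]
We have $\Delta^{(m)}(\rho)\le m\Delta^{(1)}(\rho)$, and $\Delta^{(1)}(\rho)=\Delta_r$ for the constant assignment $\rho\equiv r$.

To define the statistical error, fix a window $r$. For integers $a\ge1$, let
\[
g_a(x)=\sqrt{\frac xr\log\Big(e+\frac1{ax}\Big)},\qquad g_a(0)=0,\qquad h_a=\frac1r\log\Big(e+\frac ra\Big).
\]
For a finite nonempty set $S$ whose masses under $\mu$ are $p_1\ge\dots\ge p_s$, let
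\[
\Psi_r(\mu,S)\doteq\sum_{a=1}^s\big(g_a(p_a)+h_a\big)+\sqrt{\frac{\mu(S)\ell_r}{r}}+\frac{\ell_r}r,
\]
and let $\Psi_r(\mu,\emptyset)=0$. This is the cost of learning the masses of an \emph{unknown} set $S$ from $r$ samples. It does not depend on the size of the alphabet, and it is $O(\sqrt{(s+\ell_r)/r})$ when $s+\ell_r\le r$ (Proposition~\ref{prop:psi}). The statistical error of $\rho$ is
\[
\Gamma(\rho)\doteq\Lambda_R(\mu_T)+\sqrt{\ell_R/R}+\sum_{r<R}\Psi_r(\mu_T,S_r).
\]

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$ and let $m\ge1$ be an integer. There is a polynomial-time algorithm that, given $\delta$, $m$ and $X_1,\dots,X_T$, returns a distribution $\hat\mu$ satisfying
\[
\TV{\mu_T-\hat\mu}=O\Big(\inf_{\rho\in\cW_m}\big[\Gamma(\rho)+\Delta^{(m)}(\rho)\big]\Big)
\]
with probability at least $1-\delta$. Neither the constant nor the polynomial depends on $m$.
\end{thm}

For $m=1$ this is exactly \eqref{eq:old}. For $m=T$, Proposition~\ref{prop:psi}(b) shows that it implies \eqref{eq:scalar} up to a constant, without knowledge of $F$.

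For every constant $m\ge2$, the theorem strictly improves \eqref{eq:old}. Constant assignments recover \eqref{eq:old} on every sequence, and other assignments can do much better. Suppose that only $s$ unknown symbols ever change. Giving them window $r$ and all other symbols window $T$ yields the error
\begin{equation}\label{eq:sparse}
O\Big(\Lambda_T(\mu_T)+\min_{1\le r\le T}\Big[\sqrt{(s+\ell_r)/r}+\Delta_r\Big]\Big).
\end{equation}
The complexity of $\mu_T$ is now paid at the full sample size $T$. In the example of Section~\ref{sec:lim}, the error falls from at least $1/4$ to $O(T^{-1/4}\sqrt{\ell_T})$. If the support has size $k$ and the drift is at most $\Delta$ per step, the usual term $(k\Delta)^{1/3}$ becomes $(s\Delta)^{1/3}$, up to the same iterated logarithm.

Our second result determines how the drift error must depend on the number of windows. Fix $\delta=1/4$. Call an algorithm \emph{$(\alpha_1,\alpha_2)$-competitive on $\cW_m$} if, for every sequence of distributions and every $\rho\in\cW_m$, its error is at most $\alpha_1\Gamma(\rho)+\alpha_2\Delta^{(1)}(\rho)$ with probability at least $3/4$. In this language, \eqref{eq:old} gives an $(O(1),O(1))$-competitive algorithm on $\cW_1$.

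\begin{thm}\label{thm:frontier}
Let $T$ be sufficiently large.
\begin{enumerate}
\item[(a)] The algorithm of Theorem~\ref{thm:main} is $(O(1),O(m))$-competitive on $\cW_m$. It is also $(O(T^{1/m}),O(m))$-competitive on $\cW_T$.
\item[(b)] Let $2\le m\le\log T/(8\log\log T)$. Every algorithm that is $(\alpha_1,\alpha_2)$-competitive on $\cW_m$ has $\alpha_2\ge m/8$ or $\alpha_1=\Omega(T^{1/(16m)})$.
\item[(c)] The best $\alpha$ for which some algorithm is $(\alpha,\alpha)$-competitive on $\cW_T$ is $\Theta(\log T/\log\log T)$.
\end{enumerate}
\end{thm}

Our third result shows that the sum in $\Psi_r$, including its logarithms, is necessary for every profile of masses.

\begin{thm}\label{thm:stat}
Let $1\le s\le r<T$, let $p_1\ge\dots\ge p_s\ge0$ have sum at most $1$, and let $\gamma=\sum_{a\le s}(g_a(p_a)+h_a)$. For every algorithm there is a sequence of distributions on which its error is $\Omega(\gamma)$ with probability at least $1/3$, and which has the following form. It changes only once, right after time $T-r$. The change is confined to $s+1$ symbols, whose current masses are at most $p_1,\dots,p_s$ and $\gamma$, respectively. Its support size is bounded independently of $T$.
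\end{thm}

On these sequences, Theorem~\ref{thm:main} with $m=2$ gives error $O(\gamma+\sqrt{\ell_r/r})$ for large $T$. We make no optimality claim for the confidence terms involving $\ell_r$.

\paragraph{Technical contribution.}
The algorithm of \citet{M24} scans the windows in increasing order and stops when two of them disagree. Assignments have no such order, and there are exponentially many of them. We first prove a data-dependent deviation bound that holds for all finite sets of symbols at once, with no dependence on the alphabet. We then choose a fractional assignment by linear programming. The constraints compare long windows with shorter ones, an idea due to \citet{L90} and \citet{GL08}. A further difficulty is that the longest window contains obsolete samples of the fast-changing symbols, which can inflate its empirical complexity. We measure that complexity only on the symbols that the solution assigns to the window, and show that this data-dependent restriction costs only a constant factor.

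\section{ALGORITHM}

Let $\bar\mu_r=\frac1r\sum_{t>T-r}\mu_t$, and let $\hat\mu_r$ be the empirical distribution of the last $r$ samples. For each symbol, define the noise, the bias and the empirical complexity by
\[
\eps_r(i)=|\hat\mu_r(i)-\bar\mu_r(i)|,\qquad b_r(i)=|\bar\mu_r(i)-\mu_T(i)|,\qquad\phi_r(i)=\sqrt{\hat\mu_r(i)/r}.
\]
Then $|\hat\mu_r(i)-\mu_T(i)|\le\eps_r(i)+b_r(i)$. We first bound the bias of several windows together.

\begin{prop}\label{prop:bias}
Let $\rho$ be an assignment, and let $H$ be a set of at most $m$ windows. The function $\beta_H(i)\doteq\max\{b_u(i):u\in H,\ u\le\rho(i)\}$ satisfies $\beta_H(\N)\le2\Delta^{(m)}(\rho)$.
\end{prop}
\begin{proof}
For each $u\in H$, draw $t_u$ uniformly from $\{0,\dots,u-1\}$. Then $b_u(i)\le\E|\mu_T(i)-\mu_{T-t_u}(i)|$, and $u\le\rho(i)$ implies $t_u<\rho(i)$. Hence
\[
\beta_H(i)\le\E\max_{u\in H:\,t_u<\rho(i)}|\mu_T(i)-\mu_{T-t_u}(i)|.
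\]
Sum over $i$, and note that there are at most $m$ lags $t_u$.
\end{proof}

Next we collect the properties of $\Psi_r$. Part (c) lets us pass between $\mu_T$, $\bar\mu_r$ and $\hat\mu_r$. It plays the role of the Lipschitz property of $\Lambda_r$ in \citet{M24}.

\begin{prop}\label{prop:psi}
Let $\mu,\nu$ be distributions, and let $S$ be a set of $s<\infty$ symbols.
\begin{enumerate}
\item[(a)] $\Psi_r(\mu,\cdot)$ is monotone and subadditive, $r\Psi_r(\mu,S)$ is nondecreasing in $r$, and $\Psi_r(\mu,S)\ge\sum_{i\in S}(\sqrt{\mu(i)/r}+1/r)$.
\item[(b)] $\Psi_r(\mu,S)\le5\sqrt{s/r}+\sqrt{\ell_r/r}+(s+\ell_r)/r$. Moreover, with $L_r=\log(2r/\delta)$, we have $\Psi_r(\mu,S)=O\big(\sum_{i\in S}[\sqrt{\mu(i)L_r/r}+L_r/r]\big)$.
\item[(c)] For $\theta\in(0,1]$, we have $\Psi_r(\nu,S)\le\frac3\theta\Psi_r(\mu,S)+\theta\sum_{i\in S}|\nu(i)-\mu(i)|$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app}.
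\end{proof}

We need two bounds on the noise. The first is uniform over finite sets. The second concerns one fixed, possibly infinite, set. It is the bound of \citet{CKW20} and \citet{M24} restricted to that set.

\begin{prop}\label{prop:conc}
Let $1\le r\le T$, $c_0=162$ and $c_1=12c_0^2$.
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-\ell_r}$, every finite $S\subset\N$ satisfies
\begin{equation}\label{eq:unif}
\eps_r(S)\le c_0\Psi_r(\bar\mu_r,S)\qquad\text{and}\qquad\eps_r(S)\le c_1\Psi_r(\hat\mu_r,S).
\end{equation}
\item[(b)] For each fixed $A\subseteq\N$, with probability at least $1-2e^{-\ell_r}$,
\begin{equation}\label{eq:fixed}
\eps_r(A)\le2\phi_r(A)+3\sqrt{\ell_r/r}\qquad\text{and}\qquad\phi_r(A)\le\Lambda_r(\mu_T)+b_r(A)+\sqrt{\ell_r/r}.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We now describe the algorithm. Let $\cO=\{X_1,\dots,X_T\}$ be the set of observed symbols, and let $\cD=\{1,2,4,\dots\}\cap[1,T]$. Inner products are taken over $\cO$. For $u\in\cD$, define
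\[
K_u=\big\{y\in\mathbb R_{\ge0}^{\cO}:\ y(S)\le c_1\Psi_u(\hat\mu_u,S)\text{ for all }S\subseteq\cO\big\},\qquad\xi_u(x)=\max_{y\in K_u}\langle x,y\rangle.
\]
The polytope $K_u$ consists of the noise vectors allowed by the second inequality in \eqref{eq:unif}.

A \emph{grid} is a nonempty subset of $\cD$ with at most $m$ elements. Each grid $G$, with largest element $q$, defines a program. Its variables are weights $x_r(i)\ge0$ with $\sum_{r\in G}x_r(i)=1$ for each $i\in\cO$, vectors $y_u\in K_u$ for $u\in\cD$, and a number $D\ge0$. The weights form a fractional assignment, and $D$ is a proxy for its drift error. For $u\in\cD$, put
\[
w_u(i)=\sum_{r\in G,\,r\ge u}x_r(i),\qquad d_u(i)=\sum_{r\in G,\,r\ge u}x_r(i)\,|\hat\mu_r(i)-\hat\mu_u(i)|.
\]
Both are linear in $x$. The program is
\begin{align}
\text{minimize}\quad&V=D+\langle x_q,\phi_q\rangle+\sqrt{\ell_q/q}+\sum_{r\in G,\,r<q}\xi_r(x_r)\label{eq:obj}\\
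\text{subject to}\quad&\sum_{i\in\cO}\max_{u\in H}\big(d_u(i)-y_u(i)\big)_+\le D&&\text{for every grid }H,\label{eq:c1}\\
&d_u(\cO)\le D+2\langle w_u,\phi_u\rangle+3\sqrt{\ell_u/u}&&\text{for every }u\in\cD.\label{eq:c2}
\end{align}
It is always feasible, since $D$ can be taken large. The constraints require $D$ to cover any disagreement with shorter windows that noise cannot explain.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1: Adaptive Learning With Symbol-Dependent Windows}
\begin{enumerate}\itemsep0pt
\item Solve \eqref{eq:obj}--\eqref{eq:c2} for every grid $G$, and keep a solution of smallest value.
\item Set $\tilde\mu(i)=\sum_{r\in G}x_r(i)\hat\mu_r(i)$ for $i\in\cO$, and $\tilde\mu(i)=0$ otherwise.
\item Return $\hat\mu=\tilde\mu/\tilde\mu(\N)$. If $\tilde\mu=0$, return any distribution.
\end{enumerate}}}
\end{center}

For the analysis, fix an assignment $\rho\in\cW_m$ with values in $\cD$ and maximum $R$. Let
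\[
Q=\Gamma(\rho)+\Delta^{(m)}(\rho),\qquad A_u=\{i:\rho(i)\ge u\},\qquad z(i)=|\hat\mu_{\rho(i)}(i)-\mu_T(i)|.
\]
Let $\mathcal E$ be the event that, for every $u\in\cD$, both \eqref{eq:unif} and \eqref{eq:fixed} hold with $r=u$ and $A=A_u$. It fails with probability at most $\sum_{j\ge0}4\delta/(8(j+1)^2)<\delta$. We first show that $\rho$ provides a solution of small value.

\begin{prop}\label{prop:feasible}
On $\mathcal E$, we have
\begin{equation}\label{eq:P}
P\doteq z(\N)+\phi_R(S_R)+\sum_{u<R}\Psi_u(\hat\mu_u,S_u)=O(Q),
\end{equation}
and some grid has a feasible solution of value $O(Q)$.
\end{prop}
\begin{proof}
Proposition~\ref{prop:bias}, with $H$ the range of $\rho$, gives $\sum_ub_u(S_u)\le2Q$. Proposition~\ref{prop:psi}(c) with $\theta=1$ then gives $\sum_{u<R}\Psi_u(\bar\mu_u,S_u)\le5Q$. By \eqref{eq:unif}, $\sum_{u<R}\eps_u(S_u)\le5c_0Q$. A second use of Proposition~\ref{prop:psi}(c) bounds the last sum in \eqref{eq:P} by $(15+5c_0)Q$. Since $A_R=S_R$, \eqref{eq:fixed} gives $\phi_R(S_R)\le3Q$ and $\eps_R(S_R)\le9Q$. Finally, $z(\N)\le\sum_u(\eps_u(S_u)+b_u(S_u))$. This proves \eqref{eq:P}.

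Let $G$ be the range of $\rho$, let $x_r$ be the indicator of $S_r\cap\cO$, and let $D=z(\N)+2Q$. Let $y_u$ be the restriction of $\eps_u$ to $\cO$, which lies in $K_u$ by \eqref{eq:unif}. Then $d_u(i)=0$ for $i\notin A_u$, and
\[
d_u(i)\le z(i)+b_u(i)+\eps_u(i)\qquad\text{for }i\in A_u\cap\cO.
\]
The left side of \eqref{eq:c1} is therefore at most $z(\N)+\beta_H(\N)\le D$. Similarly, $d_u(\cO)\le D+\eps_u(A_u)$. Since $\langle w_u,\phi_u\rangle=\phi_u(A_u)$, \eqref{eq:fixed} yields \eqref{eq:c2}. By monotonicity, $\xi_r(x_r)\le c_1\Psi_r(\hat\mu_r,S_r)$ for $r<R$. So the value is $O(P+Q)=O(Q)$.
\end{proof}

Conversely, every solution of small value is accurate, whether or not it resembles $\rho$.

\begin{prop}\label{prop:sound}
On $\mathcal E$, for every grid and every feasible solution of value $V$, the vector $\tilde\mu$ of Step~2 satisfies $\lVert\tilde\mu-\mu_T\rVert_1=O(V+Q)$.
\end{prop}
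\begin{proof}
Let $G$ be the grid and $q=\max G$. In this proof, $r$ ranges over $G$. An unobserved symbol has error exactly $z(i)$. An observed symbol has error at most $\sum_rx_r(i)|\hat\mu_r(i)-\mu_T(i)|$, where
\[
|\hat\mu_r(i)-\mu_T(i)|\le
\begin{cases}
\eps_r(i)+\beta_G(i)&\text{if }r\le\rho(i),\\
|\hat\mu_r(i)-\hat\mu_{\rho(i)}(i)|+z(i)&\text{if }r>\rho(i).
\end{cases}
\]
Let $J=\sum_{i\in\cO\setminus S_R}d_{\rho(i)}(i)$. Summing over all symbols gives
\begin{equation}\label{eq:dec}
\lVert\tilde\mu-\mu_T\rVert_1\le z(\N)+2Q+\sum_{r<q}\langle x_r,\eps_r\rangle+J+\eps_q(A_q)+d_R(\cO).
\end{equation}
The restrictions to $\cO$ of $\eps_r$ and of $\phi_r+1/r$ both belong to $K_r$, by \eqref{eq:unif} and Proposition~\ref{prop:psi}(a). Hence
\begin{equation}\label{eq:pen}
\sum_{r<q}\langle x_r,\eps_r\rangle\le V,\qquad\langle x_q,\phi_q\rangle+\sum_{r<q}\langle x_r,\phi_r+1/r\rangle\le V.
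\end{equation}
Constraint \eqref{eq:c1}, with $H$ the range of $\rho$, gives
\[
J\le D+\sum_{u<R}y_u(S_u\cap\cO)\le V+c_1P.
\]
It remains to bound the last two terms of \eqref{eq:dec}. For windows $u<v$, subadditivity of the square root and the inequality $\sqrt{ab}\le a/4+b$ give
\begin{equation}\label{eq:transfer}
\phi_v(i)\le\phi_u(i)+\tfrac1u+\tfrac14|\hat\mu_v(i)-\hat\mu_u(i)|.
\end{equation}

\emph{The term $\eps_q(A_q)$.} For $i\in A_q\cap\cO$ and $r<q$, \eqref{eq:transfer} implies
\[
\phi_q(i)\le\phi_r(i)+\tfrac1r+\tfrac14\big(\eps_r(i)+\eps_q(i)+2\beta_G(i)\big).
\]
Write $\phi_q(i)=\sum_rx_r(i)\phi_q(i)$, apply this bound to the terms with $r<q$, and sum over $i$. Since $\phi_q$ vanishes outside $\cO$, \eqref{eq:pen} gives $\phi_q(A_q)\le\frac54V+\frac14\eps_q(A_q)+Q$. We substitute this into \eqref{eq:fixed}, use $\sqrt{\ell_q/q}\le V$, and rearrange to get
\[
\eps_q(A_q)\le11V+4Q.
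\]

\emph{The term $d_R(\cO)$.} Let $i\in\cO$ have $u=\rho(i)<R$. For each $r\ge R$, \eqref{eq:transfer} implies
\[
\phi_R(i)\le\phi_u(i)+\tfrac1u+\tfrac14|\hat\mu_r(i)-\hat\mu_R(i)|+\tfrac14|\hat\mu_r(i)-\hat\mu_u(i)|.
\]
Multiplying by $x_r(i)$ and summing over $r\ge R$ gives
\[
w_R(i)\phi_R(i)\le\phi_u(i)+\tfrac1u+\tfrac14d_R(i)+\tfrac14d_u(i).
\]
For $i\in S_R\cap\cO$ we use $w_R(i)\le1$. By Proposition~\ref{prop:psi}(a) and the definition of $P$, we obtain $\langle w_R,\phi_R\rangle\le P+\frac14d_R(\cO)+\frac14J$. We substitute this into \eqref{eq:c2}, use $\sqrt{\ell_R/R}\le Q$, and rearrange to get
\[
d_R(\cO)\le2V+4P+J+6Q.
\]
Since $P=O(Q)$, every term of \eqref{eq:dec} is $O(V+Q)$.
\end{proof}

To handle windows that are not powers of two, we round them down.

\begin{prop}\label{prop:round}
Let $f$ be a nondecreasing map of $\{1,\dots,T\}$ into itself with $r/K\le f(r)\le r$. Then $\Gamma(f\circ\rho)\le K\,\Gamma(\rho)$ and $\Delta^{(m)}(f\circ\rho)\le\Delta^{(m)}(\rho)$ for every assignment $\rho$.
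\end{prop}
\begin{proof}
Shortening windows cannot increase $\Delta^{(m)}$. The largest window of $f\circ\rho$ is $f(R)$, and each of its other level sets is a union of sets $S_r$ with $r<R$. By subadditivity,
\[
\Gamma(f\circ\rho)\le\Lambda_{f(R)}(\mu_T)+\sqrt{\ell_{f(R)}/f(R)}+\sum_{r<R}\Psi_{f(r)}(\mu_T,S_r).
\]
The claim follows because $r\Lambda_r(\mu_T)$, $\sqrt{r\ell_r}$ and $r\Psi_r(\mu_T,S)$ are nondecreasing in $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The infimum is positive, so some assignment is within a factor $2$ of it. Round its windows down to powers of two. By Proposition~\ref{prop:round}, this gives a nonrandom $\rho\in\cW_m$ with values in $\cD$ whose $Q$ is within a factor $4$ of the infimum. On $\mathcal E$, the solution kept in Step~1 has value $O(Q)$ by Proposition~\ref{prop:feasible}. Proposition~\ref{prop:sound} then gives $\lVert\tilde\mu-\mu_T\rVert_1=O(Q)$. Step~3 at most doubles this distance, since $\lVert\hat\mu-\tilde\mu\rVert_1=|1-\tilde\mu(\N)|\le\lVert\tilde\mu-\mu_T\rVert_1$.

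We turn to the running time. There are at most $2^{|\cD|}\le2T$ grids. Each program has $O(T\log T)$ variables, and \eqref{eq:c1}--\eqref{eq:c2} are $O(T)$ explicit convex piecewise linear constraints. To separate over $K_u$, we must maximize $y(S)-c_1\Psi_u(\hat\mu_u,S)$ over $S\subseteq\cO$. A dynamic program does this in $O(T^3)$ steps. It scans $\cO$ in decreasing order of $\hat\mu_u$, and its state is the number of symbols chosen so far together with the integer $u\hat\mu_u(S)$.

Polynomial-time separation implies polynomial-time linear optimization over rational polyhedra whose inequalities have polynomial bit length \citep{GLS88}. We use this once to compute $\xi_u$ and a maximizing vertex, which separates over the epigraph of $\xi_u$, and once more to solve the program. To make the data rational, we round up each $\phi_u(i)$, each $\sqrt{\ell_u/u}$ and each summand of $\Psi_u$ by a factor of at most $1.1$. This affects only constants. In particular, the coefficient $1/2$ of $d_R(\cO)$ that is absorbed in Proposition~\ref{prop:sound} becomes at most $0.55$.
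\end{proof}

\section{LOWER BOUNDS}

For Theorem~\ref{thm:frontier}, we compare small changes that persist until the present with small changes that occur one at a time and then disappear. The data cannot distinguish the two, but only the persistent changes add up.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(a) The first claim follows from $\Delta^{(m)}\le m\Delta^{(1)}$. For the second, round each window down to the set $\{\lceil T^{j/m}\rceil:0\le j<m\}$ and apply Proposition~\ref{prop:round} with $K=T^{1/m}$.

(b) Let $n=m-1$, $M=\lfloor T^{1/(4m)}\rfloor$ and $\kappa=\sqrt{\log T/M}$. The assumption on $m$ gives $T^{1/(4m)}\ge\log^2T$. Hence $M\ge\max\{2n,\log T\}$ and $\kappa\le\min\{1,\sqrt2\,T^{-1/(16m)}\}$. Set
\[
\eta=\tfrac14M^{-2n},\qquad p_j=\eta M^{2j}\quad(1\le j\le n),\qquad s_j=M^{2n+2j-1}\quad(1\le j\le n+1).
\]
Then $2\sum_jp_j\le1$ and $s_{n+1}<M^{4n+4}\le T$.

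The alphabet consists of $n$ pairs of symbols and one symbol of constant mass $1-2\sum_jp_j$. Pair $j$ has masses $(p_j,p_j)$ unless it is \emph{tilted}, in which case it has masses $(p_j+\eta,p_j-\eta)$. We define two sequences.
\begin{itemize}\itemsep0pt
\item In the \emph{transient} sequence, pair $j$ is tilted at time $T-t$ exactly when $s_j\le t<s_{j+1}$.
\item In the \emph{persistent} sequence, pair $j$ is tilted at time $T-t$ exactly when $0\le t<s_{j+1}$.
\end{itemize}
Their current distributions are at total variation distance $n\eta$. For both, we have $\Lambda_T(\mu_T)+\sqrt{\ell_T/T}=O(\sqrt{\log T/T})=O(\kappa\eta)$.

For the transient sequence, take $\rho\equiv T$. At most one pair is tilted at any time, and none at time $T$. So $\Gamma(\rho)=O(\kappa\eta)$ and $\Delta^{(1)}(\rho)=\eta$.

For the persistent sequence, give pair $j$ the window $s_{j+1}$, and give all other symbols the window $T$. This assignment lies in $\cW_m$ and has zero drift error. We have $p_j/s_{j+1}=4\eta^2/M$ and $1/s_{j+1}\le4\eta/M$. The second bound of Proposition~\ref{prop:psi}(b) therefore gives $\Gamma(\rho)=O(n\kappa\eta)$.

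The sequences differ on pair $j$ only at lags $t<s_j$. We bound the Kullback--Leibler divergence at each time by the $\chi^2$ divergence. The divergence of the persistent sample from the transient sample is then at most
\[
\sum_{j=1}^ns_j\frac{2\eta^2}{p_j}=\frac n{2M}\le\frac14.
\]
By Pinsker's inequality, the laws of the two samples are at total variation distance less than $1/2$.

Suppose that $\alpha_2<m/8\le n/4$ and $\alpha_1<c/\kappa$ for a small absolute constant $c$. On each sequence, the error is then less than $n\eta/2$ with probability at least $3/4$. No output is that close to both current distributions, so the two laws are at distance at least $1/2$. This is a contradiction.

(c) Apply (a) with $m=\lceil2\log T/\log\log T\rceil$, so that $T^{1/m}\le\sqrt{\log T}$. Apply (b) with $m=\lfloor\log T/(16\log\log T)\rfloor$, so that $T^{1/(16m)}\ge\log T$.
\end{proof}

The same construction proves the claim at the end of Section~\ref{sec:lim}. On the persistent sequence, \eqref{eq:scalar} is $O(n\kappa\eta)$. Take $m$ to be a small enough multiple of $\log T/\log\log T$. A method within a fixed polylogarithmic factor of \eqref{eq:scalar} then has error below $n\eta/2$ there. So with probability more than $1/4$, its error on the transient sequence exceeds $n\eta/2$, whereas \eqref{eq:old} is $O(\eta)$.

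For Theorem~\ref{thm:stat}, we hide each drifting symbol among stable symbols with the same past.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We first find a set $I\subseteq\{1,\dots,s\}$ and, for $a\in I$, integers $M_a\ge16$ and numbers $0<\tau_a\le\pi_a$ such that
\begin{equation}\label{eq:design}
\sum_{a\in I}M_a\pi_a\le1,\qquad\pi_a-\tau_a\le p_a,\qquad\frac{r\tau_a^2}{\pi_a}\le\frac{\log M_a}4,\qquad\frac\gamma{2000}\le\tau\doteq\sum_{a\in I}\tau_a\le\gamma.
\end{equation}
We use $\log(e+y)\le1+\min\{y,\sqrt y\}$ and $ap_a\le1$.

\emph{Case 1: $\sum_ah_a\ge\gamma/10$.} Take $I=\{1,\dots,s\}$, $M_a=\lceil16\sqrt{r/s}\rceil$ and $\pi_a=\tau_a=h_s/100$. Then $\sum_aM_a\pi_a\le0.17\sqrt{s/r}\log(e+r/s)<1$. The third condition holds because $e+r/s\le M_a^2$. The fourth holds because
\[
sh_s\le\sum_ah_a\le sh_s+\frac1r\sum_a\log\frac sa\le2sh_s.
\]

\emph{Case 2: $\sum_ah_a<\gamma/10$.} Let $B=\sqrt r\sum_ag_a(p_a)$, so that $B\ge\sum_a\sqrt{p_a}$. Take $I=\{a\le s:a\ge B^2/32,\ p_a>0\}$ and
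\[
M_a=\lceil16/\sqrt{ap_a}\rceil,\qquad\pi_a=p_a/100,\qquad\tau_a=\min\{p_a,g_a(p_a)\}/100.
\]
Then $\sum_{a\in I}M_a\pi_a\le0.17\sum_{a\in I}\sqrt{p_a/a}\le0.17\sqrt{32}<1$. The third condition holds because $e+1/(ap_a)\le M_a^2$. Since $\sqrt r\,g_a(p_a)\le\sqrt{2/a}$, the indices outside $I$ contribute at most $2\sqrt2\sqrt{B^2/32}=B/2$ to $B$. Inequality \eqref{eq:g} in the appendix gives $\min\{p_a,g_a(p_a)\}\ge g_a(p_a)-2h_a$. Hence $\gamma\ge100\tau\ge0.45\gamma-0.2\gamma$, which gives the fourth condition.

Now take disjoint groups $F_a$ of $M_a$ symbols each, for $a\in I$. Up to time $T-r$, each symbol of $F_a$ has mass $\pi_a$, and one further symbol holds the remaining mass. Choose $v_a\in F_a$ independently and uniformly. In the last $r$ steps, each $v_a$ loses mass $\tau_a$, and a fixed new symbol has mass $\tau$. By \eqref{eq:design}, every such sequence has the stated form.

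Fix $a$, and condition on $(v_{a'})_{a'\ne a}$. The $\chi^2$ divergence of $\mu_T$ from its average over $v_a$ equals
\[
\frac{\tau_a^2(1-1/M_a)}{\pi_a-\tau_a/M_a}\le\frac{\tau_a^2}{\pi_a}.
\]
So the mutual information between $v_a$ and the sample is at most $r\tau_a^2/\pi_a\le\frac14\log M_a$. Let $\hat v_a$ minimize $\hat\mu$ over $F_a$. Fano's inequality gives
\[
\Pr(\hat v_a\ne v_a)\ge1-\frac14-\frac{\log2}{\log M_a}\ge\frac12.
\]
If $\hat v_a\ne v_a$, the errors of $\hat\mu$ at these two symbols sum to at least $\tau_a$. Thus $\lVert\hat\mu-\mu_T\rVert_1\ge Y\doteq\sum_a\tau_a\mathbf 1\{\hat v_a\ne v_a\}$. Since $Y\le\tau$ and $\E Y\ge\tau/2$, we have $\Pr(Y\ge\tau/4)\ge1/3$. The same bound then holds for some fixed choice of $(v_a)$.
\end{proof}

\section{RELATED WORK}

The closest work is \citet{M24}, whose model and measure of complexity we keep. It builds on \citet{MU23a,MU23b} and on the i.i.d.\ bounds of \citet{BK13} and \citet{CKW20}. For a drifting scalar mean, \citet{HHW24} combine the method of \citet{GL08} with empirical Bernstein bounds, and \citet{B25} use wavelet thresholding. For general losses, \citet{HW23} select a window by a stability test, and \citet{BN26} analyze time-weighted risk minimization.

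Treating coordinates separately is not a new idea. \citet{Ma24} tracks changing probabilities with per-item queues and learning rates, and \citet{AML22} adapt to concept drift one component at a time. \citet{HLDH22} learn discrete distributions that differ in a few entries by entrywise thresholding, with rates that are optimal up to logarithms. Their samples come in known i.i.d.\ groups over a known finite alphabet. Bound \eqref{eq:sparse} gives a similar gain under unknown drift and an unknown alphabet.

The rank-dependent logarithms in $\Psi_r$ are inspired by thresholds used in sparse Gaussian estimation \citep{ABDJ06,SLOPE15}. \citet{CLZ07} proved a conflict between global and pointwise risks in function estimation. Theorem~\ref{thm:frontier} is similar in spirit, but it concerns a single loss and different benchmarks.

\section{CONCLUSION}

A learner can give different windows to different symbols without knowing the drift or the support. With a constant number of windows, it keeps the single-window guarantee on every sequence and improves it by a polynomial factor on some. Against arbitrary assignments, the optimal competitive ratio is $\Theta(\log T/\log\log T)$. Our constants are not optimized, and our algorithm is slower than the single-window algorithm. Whether Theorem~\ref{thm:main} can be achieved in nearly linear time remains open.

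\appendix
\section{DEFERRED PROOFS}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Both $g_a$ and $h_a$ are nonincreasing in $a$. For $c>0$, the derivative of $x\log(e+c/x)$ is $\log(e+c/x)-c/(ex+c)>0$, so $g_a$ is increasing. It is subadditive because $g_a(x)/x$ is decreasing. For $x\ge1/r$ we have $g_a(x)\le\sqrt{xh_a}$. For $x<1/r$ we have $g_a(x)\le g_a(1/r)=\sqrt{h_a/r}\le h_a$. Thus
\begin{equation}\label{eq:g}
g_a(x)\le\sqrt{xh_a}+h_a.
\end{equation}

(a) Enlarging a set cannot decrease its $a$-th largest mass, which gives monotonicity. The rank of a symbol in a disjoint union is at least its rank in its own part, which gives subadditivity. The other two claims hold term by term.

(b) From $\log(e+y)\le1+\min\{y,\sqrt y\}$, we get $g_a(x)\le\sqrt{x/r}+1/\sqrt{ar}$ and $h_a\le1/r+1/\sqrt{ar}$. The first bound follows from $\sum_a\sqrt{p_a}\le\sqrt s$ and $\sum_{a\le s}a^{-1/2}\le2\sqrt s$. The second follows from \eqref{eq:g}, since $rh_a$ and $\ell_r$ are $O(L_r)$.

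(c) Let $(p_a)$ and $(p'_a)$ be the sorted masses of $\mu$ and $\nu$ on $S$, and let $\sigma=\sum_{i\in S}|\nu(i)-\mu(i)|$. Sorting does not increase $\ell_1$ distance, so $\sum_a|p'_a-p_a|\le\sigma$. Subadditivity and \eqref{eq:g} give
\[
g_a(p'_a)\le g_a(p_a)+\frac\theta2|p'_a-p_a|+\Big(1+\frac1{2\theta}\Big)h_a,
\qquad
\sqrt{\frac{\nu(S)\ell_r}r}\le\sqrt{\frac{\mu(S)\ell_r}r}+\frac{\theta\sigma}2+\frac{\ell_r}{2\theta r}.
\]
Add these inequalities and use $2+1/(2\theta)\le3/\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Write $p=\bar\mu_r$, $\ell=\ell_r$, $N_i=r\hat\mu_r(i)$ and $\lambda_i=rp(i)$. Each $N_i$ is a sum of independent Bernoulli variables and has mean $\lambda_i$.

(a) \emph{Step 1: one symbol.} Let $Z_i=\sqrt{N_i}-\sqrt{\lambda_i}$ and $W_i^\pm=(\pm Z_i)_+^2$. The Chernoff bound for a deviation of $N_i$ to level $n$, in either direction, has exponent
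\[
n\log(n/\lambda_i)-n+\lambda_i\ge(\sqrt n-\sqrt{\lambda_i})^2.
\]
So $\Pr(W_i^\pm>x)\le e^{-x}$. Suppose that $\lambda_i<1$ and $x\ge1$. Then $W_i^-<1$ and $W_i^+\le N_i$. Markov's inequality applied to $e^{N_i}-1$ gives
\[
\Pr(N_i>x)\le\frac{e^{(e-1)\lambda_i}-1}{e^x-1}\le8\lambda_ie^{-x}.
\]
In all cases, $\Pr(W_i^\pm>x)\le8\min\{1,\lambda_i\}e^{-x}$ for $x\ge1$.

\emph{Step 2: all symbols.} For an integer $s\ge1$, define the thresholds
\[
L_{i,s}=\log\Big(e+\frac1{s\max\{p(i),1/r\}}\Big)\ge1.
\]
Since $\min\{1,\lambda_i\}\max\{p(i),1/r\}=p(i)$, integrating the tail bound gives
\[
\E\exp\big(\tfrac12(W_i^\pm-L_{i,s})_+\big)\le1+8\min\{1,\lambda_i\}e^{-L_{i,s}}\le e^{8sp(i)}.
\]
The occupancy counts of independent, not necessarily identically distributed, balls are negatively associated \citep{DR98}. In particular, $\E\prod_if_i(N_i)\le\prod_i\E f_i(N_i)$ for finitely many nonnegative functions that are all nondecreasing or all nonincreasing. We apply this to each sign separately. By monotone convergence,
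\[
\E\exp\Big(\tfrac12\sum_i(W_i^\pm-L_{i,s})_+\Big)\le e^{8s}.
\]
Each of the two sums therefore exceeds $18s+2\ell$ with probability at most $e^{-s-\ell}$. A union bound shows that, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:excess}
\sum_i(Z_i^2-L_{i,s})_+\le36s+4\ell\le40s\qquad\text{for all integers }s\ge\ell.
\end{equation}

\emph{Step 3: all sets.} Assume \eqref{eq:excess}. We have
\[
r\eps_r(i)\le2\sqrt{\lambda_i}\,|Z_i|+Z_i^2,\qquad\sqrt{p(i)L_{i,s}/r}\le g_s(p(i)),\qquad L_{i,s}/r\le h_s.
\]
Use $Z_i^2\le L_{i,s}+(Z_i^2-L_{i,s})_+$ and the Cauchy--Schwarz inequality. For every finite set $B$ and integer $s\ge\ell$, this yields
\begin{equation}\label{eq:block}
\eps_r(B)\le\sum_{i\in B}\big(2g_s(p(i))+h_s\big)+40\Big(\sqrt{\frac{s\,p(B)}r}+\frac sr\Big).
\end{equation}
Sort a finite nonempty set $S$ by decreasing $p$, and let $s_j=2^j\lceil\ell\rceil$. Let $B_0$ contain the symbols of rank at most $s_0$. For $j\ge1$, let $B_j$ contain those with rank in $(s_{j-1},s_j]$. Apply \eqref{eq:block} to each nonempty $B_j$ with $s=s_j$.

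A symbol $i\in B_j$ has rank $a\le s_j$, so its term in the sum is at most $2g_a(p(i))+h_a$. For $j=0$, the last term of \eqref{eq:block} is at most $80(\sqrt{p(S)\ell/r}+\ell/r)$. For $j\ge1$, the block $B_j$ has at most $s_j$ symbols. The block $B_{j-1}$ has at least $s_j/4$ symbols, each at least as heavy as every symbol of $B_j$. So the last term is at most
\[
160\sum_{i\in B_{j-1}}\big(\sqrt{p(i)/r}+1/r\big).
\]
Summing over $j$ gives $\eps_r(S)\le162\,\Psi_r(p,S)$, which is the first inequality of \eqref{eq:unif}. Proposition~\ref{prop:psi}(c) with $\theta=1/(2c_0)$ then gives $\eps_r(S)\le6c_0^2\Psi_r(\hat\mu_r,S)+\eps_r(S)/2$, which implies the second.

(b) Let $\sigma_t$ be independent uniform signs. Symmetrization and Jensen's inequality give
\[
\E|N_i-\lambda_i|\le2\,\E\Big|\sum_{t>T-r}\sigma_t\mathbf 1\{X_t=i\}\Big|\le2\,\E\sqrt{N_i}.
\]
Since $\phi_r(i)=\sqrt{N_i}/r$, the variable $\eps_r(A)-2\phi_r(A)$ has nonpositive mean. Moreover, $\E\sqrt{N_i}\le\min\{\lambda_i,\sqrt{\lambda_i}\}$, and the map $x\mapsto\min\{x,\sqrt{x/r}\}$ is $1$-Lipschitz. Hence $\E\phi_r(A)\le\Lambda_r(\mu_T)+b_r(A)$.

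Replacing one sample changes $\phi_r(A)$ by at most $1/r$, and changes $\eps_r(A)-2\phi_r(A)$ by at most $4/r$. By McDiarmid's inequality, the two inequalities in \eqref{eq:fixed} fail with probability at most $e^{-9\ell/8}$ and $e^{-2\ell}$, respectively.
\end{proof}

\end{document}
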